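# From Volumes to Overlaps: An Exponential Gap in the Hamming Bound for Unitary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gilbert–Varshamov and Hamming bounds for codes in the unitary group $U(n)$ hold in every unitarily invariant norm. In this paper we show that for all large $n$, every such norm and every minimum distance, the Hamming bound exceeds the largest cardinality by a factor $e^{\Theta(n^2)}$, with absolute implied constants. The underlying geometric result is that the unit ball of any such norm on Hermitian matrices has translative packing density $e^{-\Theta(n^2)}$. This includes the spectral norm, whose diagonal section is a cube. For the spectral norm we also derive a closed-form upper bound on the scaling law of code rate. It tends to zero as the minimum distance approaches the diameter $2$, whereas the Hamming bound stays above half a bit. At distance $2$ the largest cardinality is exactly $2^n$.

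**Index Terms.** Coding-theoretic bounds, packing density, spectral norm, unitarily invariant norms, unitary group.

## I. Introduction

The basic bounds on the size of a unitary code are ratios of volumes. Wei, Pitaval, Corander and Tirkkonen [1] evaluated them for the Frobenius norm and studied their scaling law, in which the logarithm of the cardinality is of order $n^2$. They noted that the bounds remain valid for other metrics, such as the spectral norm. This raises the question of how much the Hamming bound can be improved, and whether some choice of norm makes it nearly exact. For diagonal unitary matrices there is such a choice: spectral balls are cubes, and cubes of suitable side tile the torus.

Earlier refinements concern the Frobenius norm and its geodesic distance. They use curvature and the kissing radius [2]–[4], or linear programming [5]. For general unitarily invariant norms, Szarek's entropy estimates [6] determine packing numbers up to a factor $e^{O(n^2)}$, which does not decide the question.

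In the flat limit, Euclidean balls have exponentially small packing density [7], [8]; see [9] for a recent improvement. The same holds for $\ell_p$-balls with fixed $2\le p<\infty$ [10] and for cross-polytopes [11]. These arguments rely on uniform convexity or on a large inscribed Euclidean ball. The spectral ball has neither property, and we know of no earlier exponential bound for it.

Let $A(n,r)$ be the largest cardinality of a code with minimum distance at least $r$, and let $\mu(B(r))$ be the Haar measure of a ball. Our main result is that, for an absolute constant $c>0$ and all large $n$,

$$
\frac{72^{-n^2}}{\mu(B(r/2))}\le A(n,r)\le\frac{e^{-cn^2}}{\mu(B(r/2))}
\tag{1}
$$

for every unitarily invariant norm and every $r>0$ up to the diameter. The new part is the upper bound, and the elementary lower bound shows that its order is optimal. The constant $c$ is very small, and for the Frobenius norm classical methods do much better. The point is that one constant serves all norms, including the spectral and Ky Fan norms.

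Following Blichfeldt [7], we enlarge the balls of a packing slightly. In the spectral norm, two enlarged balls may overlap in a set that is thin in only about $2n$ of the $n^2$ dimensions. However, these thin directions can be approximated within a list of only $e^{O(n)}$ subspaces. We show that, after pruning, this makes the enlarged balls almost disjoint, so that the enlargement yields a gain in all $n^2$ dimensions.

Near the diameter, the spectral norm admits a much larger improvement. For $n\ge2$ and $0<\varepsilon\le1/100$ we prove that $\log_2A(n,2-\varepsilon)\le7\sqrt\varepsilon\,n^2+37n$. Thus even the exponent of the Hamming bound is too large by a factor that is unbounded as $\varepsilon\to0$.

Section II formulates the problem. Section III contains the overlap estimate, and Section IV applies it to unitary codes. Section V concludes. The volume computations are proved in the Appendices.

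## II. Problem Statement

### A. Volume of a Metric Ball

Let $\|\cdot\|$ be a unitarily invariant norm on complex $n\times n$ matrices, normalized so that $\|I\|=1$. We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the usual trace, Frobenius and spectral norms. The norm of a vector means the norm of the corresponding diagonal matrix.

We use the following standard facts [12]. First,

$$
\|X\|_1/n\le\|X\|\le\|X\|_\infty .
\tag{2}
$$

Second, $\|x\|\le\|y\|$ if the real vector $x$ is majorized by $y$, or if $|x|$ is weakly majorized by $|y|$. Third, for Hermitian $H,H'$,

$$
\|e^{iH}-e^{iH'}\|\le\|H-H'\|.
\tag{3}
$$

The diameter of $U(n)$ is $2$. Let $B(\rho)=\{U\in U(n):\|U-I\|<\rho\}$ and $\Delta(x)=\prod_{j<l}(x_j-x_l)$. Under the Haar probability measure $\mu$, the eigenangles $\theta\in(-\pi,\pi]^n$ have density [13]

$$
\frac{|\Delta(e^{i\theta_1},\dots,e^{i\theta_n})|^2}{n!\,(2\pi)^n}.
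\tag{4}
$$

Appendix A verifies the rough estimates

$$
\mu(B(\rho))\le(2\rho)^{n^2}\quad(\rho>0),\qquad
\mu(B(\rho))\ge(\rho/18)^{n^2}\quad(0<\rho\le1).
\tag{5}
$$

The flat counterpart of $U(n)$ is the $n^2$-dimensional space $\mathcal H$ of Hermitian matrices with the Frobenius inner product. We write $\operatorname{vol}$ for Lebesgue measure on $\mathcal H$ or on an affine subspace. Put

$$
K=\{H\in\mathcal H:\|H\|\le1\},\quad
K_\infty=\{H\in\mathcal H:\|H\|_\infty\le1\},\quad
K_0=K\cap8K_\infty .
$$

A conjugation-invariant subset of $\mathcal H$ has volume $w_n\int\Delta(x)^2\,dx$, where the integral is over its vectors of eigenvalues and $w_n$ depends only on $n$ [13]. We set $h_n=1/(w_n\,n!\,(2\pi)^n)$.

### B. Coding-theoretic Bounds

For $0<r\le2$, $A(n,r)$ is the largest size of a set $\mathcal C\subset U(n)$ with $\|U-V\|\ge r$ for all distinct $U,V\in\mathcal C$. The Gilbert–Varshamov and Hamming bounds read

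$$
\frac1{\mu(B(r))}\le A(n,r)\le\frac1{\mu(B(r/2))}.
\tag{6}
$$

The lower bound in (1) follows from (5) and (6).

For the spectral norm we write $A_\infty(n,r)$. Its scaling law, normalized as in [1], is

$$
\widetilde R_\infty(r)=\limsup_{n\to\infty}\,n^{-2}\log_2A_\infty(n,r).
$$

Throughout, "large $n$" means larger than an absolute constant, independent of the norm and the radius.

## III. Overlap Calculations

In this section $n$ is large.

### A. Truncation and Projections

The first lemma allows us to replace $K$ by $K_0$. It is proved in Appendix B.

**Lemma 1.** *For every $\rho>0$,*

$$
\operatorname{vol}K\le(12n)^n\operatorname{vol}K_0,\qquad
\mu(B(\rho))\le(12n)^n\,h_n\,(\rho e^{\pi\rho})^{n^2}\operatorname{vol}K_0 .
\tag{7}
$$

For an orthogonal projection $Q$ of rank $k$, where $1\le k\le n/2$, let

$$
E_Q=\{H\in\mathcal H:\ QHQ=(I-Q)H(I-Q)=0\}
$$

be the space of off-diagonal blocks. Its dimension is $m=m_k=2k(n-k)\ge kn$. A *$Q$-slice* of a set is its intersection with a translate of $E_Q$. The next lemma is proved in Appendix C.

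**Lemma 2.** *The orthogonal projection of $K_0$ onto $E_Q^\perp$ has volume at most $(9\sqrt n)^{m}\operatorname{vol}K_0$.*

We need two further elementary estimates. The unit Euclidean ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence a ball of radius $a\sqrt k$ in $E_Q$ has volume at most

$$
(5a/\sqrt n)^m .
\tag{8}
$$

Also, there is a set $\mathcal N_k$ of at most $300^m$ projections of rank $k$ such that every projection of rank $k$ is within spectral distance $1/4$ of a member. Indeed, by volume comparison, the $n\times k$ isometries have a $1/8$-net of size at most $17^{2nk}\le300^m$. Take the projections onto their ranges.

### B. Thin Overlaps

Let

$$
T=\{H\in K_0:|\operatorname{tr}H|\le n/2\}.
$$

By (2), $|\operatorname{tr}H|\le n$ on $K_0$. By Brunn's theorem, the volume of the section $K_0\cap\{\operatorname{tr}H=a\}$ is even in $a$ and nonincreasing in $|a|$. Therefore $\operatorname{vol}T\ge\frac12\operatorname{vol}K_0$.

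For each $X\in\mathcal H$ and $1\le k\le n/2$, fix projections $P_k^\pm(X)$ onto the span of $k$ orthonormal eigenvectors belonging to the $k$ largest eigenvalues of $\pm X$.

**Lemma 3.** *Let $0<\eta<1$. Suppose that $X=Z+Z'$ with $Z,Z'\in T$ and $\|X\|>2-\eta$. Then for some $k\le n/2$ and some sign, $P=P_k^\pm(X)$ satisfies*

$$
\|(I-P)ZP\|_F\le32\sqrt{\eta k}.
\tag{9}
$$

*Proof.* Let $\lambda(H)$ be the vector of eigenvalues of $H$ in decreasing order, and let $\sigma_k(H)$ be the sum of its first $k$ entries. Put

$$
v=\lambda(Z)+\lambda(Z'),\qquad \bar v=\operatorname{tr}X/n,\qquad
\delta_k=\sigma_k(Z)+\sigma_k(Z')-\sigma_k(X).
$$

Then $\|v\|\le2$ and $|\bar v|\le1$. The numbers $v_j-\bar v$ sum to zero and have modulus at most $32$, so

$$
\sum_{j\le k}(v_j-\bar v)\le32\min(k,n-k).
$$

If $\delta_k\ge32\eta\min(k,n-k)$ for all $1\le k<n$, then $\lambda(X)$ is majorized by $(1-\eta)v+\eta\bar v(1,\dots,1)$. This gives $\|X\|\le2-\eta$, a contradiction. Negating $X,Z,Z'$ exchanges $\delta_k$ and $\delta_{n-k}$. We may therefore assume that $\delta_k<32\eta k$ for some $k\le n/2$, and take $P=P_k^+(X)$.

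Since $\sigma_k(X)=\operatorname{tr}PZ+\operatorname{tr}PZ'$ and $\operatorname{tr}PZ'\le\sigma_k(Z')$, we have $\sigma_k(Z)-\operatorname{tr}PZ\le\delta_k$.

Put $G=Z+8I$, so that $0\le G\le16I$. Let $G_1=PGP$ and $G_2=(PG^2P)^{1/2}$. Then

$$
G_2^2-G_1^2=PZ(I-P)ZP\ge0,
$$

and operator monotonicity of the square root gives $G_2\ge G_1$. Moreover, $\operatorname{tr}G_2=\|GP\|_1\le\sigma_k(G)$, so $\operatorname{tr}(G_2-G_1)\le\delta_k$. Consequently,

$$
\|(I-P)ZP\|_F^2=\operatorname{tr}\big[(G_2-G_1)(G_2+G_1)\big]\le32\delta_k\le32^2\eta k.\qquad\blacksquare
$$

A rough approximation to $P$ suffices to detect this thinness. If $\|P-Q\|_\infty\le1/4$ and $H\in E_Q$, then

$$
\|(I-P)HP\|_F\ge\|(I-Q)HQ\|_F-\tfrac12\|H\|_F
=\Big(\tfrac1{\sqrt2}-\tfrac12\Big)\|H\|_F\ge\tfrac15\|H\|_F .
$$

Every $Q$-slice of the set of $Z$ satisfying (9) thus has diameter at most $320\sqrt{\eta k}$. By (8), its volume is at most

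$$
\big(1600\sqrt{\eta/n}\big)^m.
\tag{10}
$$

Note that the accuracy $1/4$, and hence the size of $\mathcal N_k$, does not depend on $\eta$.

### C. Removing Small Slices

We next remove the small slices of $T$, in the way that one removes vertices of low degree from a graph. Put $\tau_k=(6000\sqrt n)^{-m_k}$.

**Lemma 4.** *There is a Borel set $S\subset T$ with $\operatorname{vol}S\ge\frac14\operatorname{vol}K_0$ such that, for every $k\le n/2$ and $Q\in\mathcal N_k$, every nonempty $Q$-slice of $S$ has volume at least $\tau_k$.*

*Proof.* Start from $T$ and visit the finitely many projections cyclically, each infinitely often. On a visit to $Q\in\mathcal N_k$, delete all $Q$-slices of the current set that have volume below $\tau_k$. By Fubini's theorem, the sets remain Borel. Let $S$ be their intersection.

A nonempty $Q$-slice of $S$ had volume at least $\tau_k$ at every visit to $Q$, and so it has in the limit.

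Each slice is deleted at most once. By Lemma 2, all visits to a given $Q$ together remove volume at most $\tau_k(9\sqrt n)^{m_k}\operatorname{vol}K_0$. The total loss is at most

$$
\sum_{k\le n/2}\Big(\frac{300\cdot9}{6000}\Big)^{m_k}\operatorname{vol}K_0
\le n\,(0.45)^n\operatorname{vol}K_0\le\tfrac14\operatorname{vol}K_0.\qquad\blacksquare
$$

### D. The Overlap Estimate

We can now prove the main technical result. From here on, $\eta=10^{-32}$.

**Proposition 1.** *If $X_1,\dots,X_M\in\mathcal H$ satisfy $\|X_i-X_j\|>2-\eta$ for $i\ne j$, then*

$$
\operatorname{vol}\bigcup_i(X_i+K_0)\ge\frac M8\operatorname{vol}K_0 .
\tag{11}
$$

*Proof.* Let $S_i=X_i+S$ and $N=\sum_i\mathbf 1_{S_i}$. If $i\ne j$ and $Y\in S_i\cap S_j$, then $Z=Y-X_i$ and $Z'=X_j-Y$ lie in $T=-T$, and their sum is $X_j-X_i$. By Lemma 3, $S_i\cap S_j$ is covered by the pieces

$$
O_{ij}^{k,\pm}=\big\{Y\in S_i\cap S_j:\ \|(I-P)(Y-X_i)P\|_F\le32\sqrt{\eta k}\big\},
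\qquad P=P_k^\pm(X_j-X_i).
$$

Assign each piece to one $Q\in\mathcal N_k$ with $\|P-Q\|_\infty\le1/4$. An ordered pair $(i,j)$ has at most two pieces assigned to any given $Q$.

Fix $Q\in\mathcal N_k$ and a translate $E$ of $E_Q$. Let $J$ be the number of ordered pairs $i\neq j$ for which $S_i\cap S_j\cap E$ is nonempty.

The $E_Q$-component of a matrix in $K_0$ has Frobenius norm at most $8\sqrt{2k}$, so each $S_i\cap E$ has diameter at most $23\sqrt k$. For each of the $J$ pairs, both slices have volume at least $\tau_k$, and their union has diameter at most $46\sqrt k$. Therefore

$$
J\tau_k^2\le\iint_{\substack{Y,Y'\in E\\ \|Y-Y'\|_F\le46\sqrt k}}N(Y)N(Y')\,dY\,dY'
\le\Big(\frac{230}{\sqrt n}\Big)^m\int_EN^2 .
\tag{12}
$$

The last step uses $2N(Y)N(Y')\le N(Y)^2+N(Y')^2$ and (8).

By (10) and (12), the volumes within $E$ of the pieces assigned to $Q$ add up to at most

$$
2J\big(1600\sqrt{\eta/n}\big)^m\le2\big(1600\cdot230\cdot6000^2\sqrt\eta\big)^m\int_EN^2 .
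$$

Integrate over the translates $E$, and sum over $Q$ and $k$. Since $300\cdot1600\cdot230\cdot6000^2\sqrt\eta<0.4$, we obtain

$$
\sum_{i\ne j}\operatorname{vol}(S_i\cap S_j)\le n\,(0.4)^n\int N^2\le\frac12\int N^2 .
$$

The left side equals $\int N^2-M\operatorname{vol}S$, so $\int N^2\le2M\operatorname{vol}S$. By the Cauchy–Schwarz inequality,

$$
\operatorname{vol}\bigcup_iS_i\ge\frac{(\int N)^2}{\int N^2}\ge\frac M2\operatorname{vol}S\ge\frac M8\operatorname{vol}K_0.\qquad\blacksquare
$$

We use (11) in the following form. Suppose that $M$ points of $uK_\infty$ have mutual distances at least $2\rho$. After division by $(1+\eta/2)\rho$, their distances exceed $2-\eta$. Since $(1+\eta/2)K_0\subset9K_\infty$, it follows that

$$
M\big((1+\eta/2)\rho\big)^{n^2}\operatorname{vol}K_0\le8\,(u+9\rho)^{n^2}\operatorname{vol}K_\infty .
\tag{13}
$$

## IV. Applications to Coding Theory

### A. The Hamming Bound in an Arbitrary Norm

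**Theorem 1.** *There are absolute constants $c,\rho_0>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and every unitarily invariant norm with $\|I\|=1$.*

*(a) The largest density of a packing of $\mathcal H$ by translates of $K$ lies between $2^{-n^2}$ and $e^{-cn^2}$.*

*(b) If $0<\rho\le\rho_0$, pairwise disjoint balls of radius $\rho$ in $U(n)$ have total measure at most $e^{-cn^2}$.*

*(c) The bounds (1) hold for every $0<r\le2$.*

*Proof of (a).* For a maximal packing, the doubled bodies cover $\mathcal H$, which gives the lower bound. For the upper bound, take $\rho=1$ and let $u\to\infty$ in (13). By (7), the density is at most $8(12n)^n(1+\eta/2)^{-n^2}$.

*Proof of (b).* Put $u=\eta$, $\rho_0=\eta^2/100$ and $W=\{e^{iH}:H\in uK_\infty\}$. For angles in $[-u,u]$ we have $|e^{i\theta}-e^{i\theta'}|\ge|\theta-\theta'|\sin(u)/u$. Hence (4) gives

$$
\mu(W)\ge h_n(\sin u)^{n^2}\operatorname{vol}K_\infty .
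$$

Consider $M$ disjoint balls of radius $\rho$. By averaging, some left translation puts at least $M\mu(W)$ of their centers in $W$. The corresponding points of $uK_\infty$ have mutual distances at least $2\rho$. Otherwise, by (3), some $e^{i(H+H')/2}$ would lie in two of the balls. Combining (13) and (7) yields

$$
M\mu(B(\rho))\le8(12n)^n\left[\frac{e^{\pi\rho}(u+9\rho)}{(1+\eta/2)\sin u}\right]^{n^2}
\le8(12n)^ne^{-\eta n^2/3}.
$$

*Proof of (c).* The lower bound was obtained in Section II. Put $\rho=r/2$. For $\rho\le\rho_0$, the upper bound follows from (b).

For $\rho_0<\rho\le1$ we use the curvature of the group. It suffices to find a set $\mathcal D\subset U(n)$ whose mutual distances are all below $r$ and whose measure is at least $e^{cn^2}\mu(B(\rho))$. Indeed, every left translate of a code meets $\mathcal D$ at most once, so $A(n,r)\mu(\mathcal D)\le1$.

*Enlarging the ball.* A function on $U(n)$ that is $L$-Lipschitz in the Frobenius norm falls below its mean by $a$ with probability at most $e^{-c'na^2/L^2}$, where $c'>0$ is absolute [14]. The function $\|U-I\|_1/n$ has mean $4/\pi$ and $L=n^{-1/2}$. By (2), $\mu(B(\rho))\le e^{-c_1n^2}$ for an absolute $c_1>0$.

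The density (4) is log-concave on the convex chamber $\pi>\theta_1>\dots>\theta_n>-\pi$. For $0<\gamma<1$, moving a point a fraction $\gamma$ of the way to any other point of the chamber changes each angle by at most $2\pi\gamma$. The Prékopa–Leindler inequality, applied to the angles of $B(\rho)$ and to the whole chamber, therefore gives

$$
\mu(B(\rho+2\pi\gamma))\ge\mu(B(\rho))^{1-\gamma}\ge e^{c_1\gamma n^2}\mu(B(\rho)).
\tag{14}
$$

*Discarding clustered spectra.* Let $\beta=\rho_0/16$ and $0<s<1/2$. Call an eigenvalue $z$ *close* if $|z-1|^2<2s$. Let $\mathcal G$ be the set of matrices with at most $\beta n$ close eigenvalues.

If there are $q$ close eigenvalues, then $|\Delta|^2\le2^{n^2}(2s)^{q(q-1)/2}$. Hence, for a sufficiently small absolute constant $s$ and large $n$,

$$
1-\mu(\mathcal G)\le2^{n^2}(2s)^{\beta^2n^2/4}\le\tfrac12(\rho_0/18)^{n^2}\le\tfrac12\mu(B(\rho)).
$$

Define $\gamma$ by $2\pi\gamma=s\rho_0/8$, and put $\mathcal D=B(\rho+2\pi\gamma)\cap\mathcal G$. By (14), $\mu(\mathcal D)\ge\frac12e^{c_1\gamma n^2}\mu(B(\rho))$.

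*Moving the center.* For $|z|=1$ and $x=|z-1|$, we have

$$
|z-(1-s)|^2=s^2+(1-s)x^2,
$$

which increases with $x$. Thus $|z-(1-s)|\le(1-s/4)x$ if $z$ is not close, and $|z-(1-s)|\le x+s\le(1-s/4)x+2s$ in all cases.

For $U\in\mathcal G$, at most $\beta k$ of the $k$ eigenvalues farthest from $1$ are close. Weak majorization now gives, for $U\in\mathcal D$,

$$
\|U-(1-s)I\|\le(1-s/4)\|U-I\|+2s\beta
<\rho-\frac{s\rho}4+\frac{s\rho_0}8+\frac{s\rho_0}8\le\rho .
$$

All distances in $\mathcal D$ are therefore below $r$. $\blacksquare$

Some restriction on the radius is necessary in (b). In the normalized Frobenius norm, the two balls of radius $\sqrt2$ around $\pm I$ are disjoint and have total measure one.

### B. Scaling Law in the Spectral Norm

For the spectral norm and fixed $0<\rho<2$, Widom's theorem [15] gives $\mu(B(\rho))=(\rho/2)^{n^2+o(n^2)}$. The radius $r/2$ in (6) may be increased to the kissing radius $\varrho=2\sin(\frac12\arcsin\frac r2)$, obtained by halving the largest eigenangle. The volume bounds then become

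$$
\log_2(2/r)\le\widetilde R_\infty(r)\le\log_2(2/\varrho).
\tag{15}
$$

As $r\to2$, the left side tends to $0$ and the right side to $1/2$. We show that the limit of $\widetilde R_\infty(r)$ is $0$.

The argument is of Delsarte's type [16]. It compares a code with its small translates, an idea related to the covering argument of [17]. Here the translations are perturbations of the identity of rank one, which detect even a single eigenvalue near $-1$.

Let $n\ge2$, $0<r<2$ and $t=r/\sqrt{4-r^2}$. For an integer $k\ge1$, put $F(Z)=|\det((I+Z)/2)|^{2k}$. The expansion in exterior powers

$$
\det(I+U^*V)=\sum_{j=0}^n\operatorname{tr}\big[(\wedge^jU)^*\wedge^jV\big]
\tag{16}
$$

exhibits a positive semidefinite kernel. Taking conjugates and products, we can write $F(U^*V)=\langle\psi(U),\psi(V)\rangle$ for some unit vectors $\psi(U)$.

Let $\mathcal C$ be a code with spectral distances at least $r$, and put $\Gamma=\sum_{U,V\in\mathcal C}F(U^*V)$. Since $F$ is a class function, $\sum_{V}\psi(VD)$ has squared length $\Gamma$ for every $D\in U(n)$. The Cauchy–Schwarz inequality gives

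$$
\sum_{U,V\in\mathcal C}F(U^*VD)\le\Gamma .
\tag{17}
$$

Averaging over a Haar-distributed $D$ shows that $\Gamma\ge|\mathcal C|^2\int F\,d\mu$.

Now take $D=I+(e^{2i\alpha}-1)vv^*$, where the angle $\alpha$ and the unit vector $v\in\mathbb C^n$ are independent and uniform. If $F(Z)\ne0$, the determinant formula for a perturbation of rank one gives

$$
\frac{\det(I+ZD)}{\det(I+Z)}=e^{i\alpha}(\cos\alpha-\xi\sin\alpha),\qquad
\xi=\sum_j|v_j|^2\tan\frac{\theta_j}2 .
$$

Here $\theta_j$ are the eigenangles of $Z$, and $v_j$ are the coordinates of $v$ in an eigenbasis. Since $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$, averaging yields

$$
\mathbb E\,F(ZD)\ge\frac{F(Z)}{2\sqrt k}\,\mathbb E(1+\xi^2)^k .
\tag{18}
$$

Suppose that $\|Z-I\|_\infty\ge r$. The sign of $\xi$ is immaterial, so we may assume that $t_1=\tan(\theta_1/2)\ge t$. Write $\xi=yt_1+(1-y)b$ with $y=|v_1|^2$. The variable $y$ is independent of $b$ and has the nonincreasing density $(n-1)(1-y)^{n-2}$ on $[0,1]$. Fix $0<p<1$ and $0<b_0<pt$, and condition on $b$.

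- If $b\ge-b_0$, then $\xi\ge pt-b_0$ whenever $y\ge p$. This event has probability $(1-p)^{n-1}$.
- If $b<-b_0$, then $|\xi|<b_0/2$ confines $y$ to an interval $(y_1,y_2)$ with $0<y_2\le3y_1$. Its probability is at most twice that of $[0,y_1]$, and hence at most $2/3$.

Suppose now that

$$
\min\Big\{\tfrac13\big(1+b_0^2/4\big)^k,\ (1-p)^n\big(1+(pt-b_0)^2\big)^k\Big\}\ge4\sqrt k .
\tag{19}
$$

Then (18) gives $\mathbb E\,F(ZD)\ge2F(Z)$ whenever $\|Z-I\|_\infty\ge r$, the case $F(Z)=0$ being trivial. Keeping only the terms with $U\ne V$ in (17), we find $2(\Gamma-|\mathcal C|)\le\Gamma$, that is, $\Gamma\le2|\mathcal C|$. Under (19) we have thus shown

$$
A_\infty(n,r)\le\frac2{\int F\,d\mu}
=2\cdot4^{nk}\prod_{j=0}^{n-1}\frac{((j+k)!)^2}{j!\,(j+2k)!}\le2\cdot4^{nk}.
\tag{20}
$$

The equality is the Keating–Snaith formula for the moments of the characteristic polynomial [18].

**Theorem 2.** *Consider the spectral norm.*

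*(a) For fixed $0<r<2$ and $0<p<1$, put $t=r/\sqrt{4-r^2}$ and $\kappa=-\ln(1-p)/\ln(1+p^2t^2)$. Then*

$$
\widetilde R_\infty(r)\le2\kappa+\kappa^2\log_2(4\kappa)+(1+\kappa)^2\log_2(1+\kappa)-\tfrac12(1+2\kappa)^2\log_2(1+2\kappa).
\tag{21}
$$

*(b) For $n\ge2$ and $0<\varepsilon\le1/100$, we have $\log_2A_\infty(n,2-\varepsilon)\le7\sqrt\varepsilon\,n^2+37n$.*

*(c) For every $n\ge1$, we have $A_\infty(n,2)=2^n$.*

*Proof.* (a) Take $\kappa'>\kappa$ and $k=\lceil\kappa'n\rceil$. For a small fixed $b_0$, both terms in (19) grow exponentially in $n$, so (20) applies when $n$ is sufficiently large. By Stirling's formula, $n^{-2}$ times the natural logarithm of the product in (20) tends to

$$
\int_0^1\big[2(x+\kappa')\ln(x+\kappa')-x\ln x-(x+2\kappa')\ln(x+2\kappa')\big]\,dx .
$$

Evaluating the integral and letting $\kappa'\downarrow\kappa$ gives (21).

(b) Here $t\ge8$ and $6/t\le7\sqrt\varepsilon$. Take $b_0=1$, $p=4/t$ and $k=\max(18,\lceil3n/t\rceil)$. Since $p\le1/2$, we have $(1-p)^n\ge4^{-pn}\ge4^{-4k/3}$. Both terms in (19) are thus at least $\frac13(5/4)^k$, which exceeds $4\sqrt k$ for $k\ge18$. By (20), $\log_2A_\infty\le1+2nk\le6n^2/t+37n$.

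(c) The diagonal sign matrices give $2^n$ codewords. For the converse we use exterior powers, in the manner of Lovász [19]. If all distances equal $2$, then $\det(I+U^*V)=0$ for $U\ne V$. Summing (16) over all pairs therefore gives $2^n|\mathcal C|$. The term $j=0$ contributes $|\mathcal C|^2$, and every other $j$ contributes a nonnegative amount. $\blacksquare$

Table I compares (21) with the volume bounds.

**Table I. Bounds on $\widetilde R_\infty(r)$, rounded to two significant digits**

| $r$ | 1.8 | 1.9 | 1.99 | 1.999 |
|---|---|---|---|---|
| Gilbert–Varshamov bound in (15) | 0.15 | 0.074 | 0.0072 | 0.00072 |
| Upper bound (21) | 0.85 | 0.61 | 0.21 | 0.073 |
| Hamming bound in (15) | 0.91 | 0.77 | 0.58 | 0.52 |
| Value of $p$ used in (21) | 0.5 | 0.4 | 0.17 | 0.06 |

## V. Conclusion

In large dimension, no unitarily invariant norm and no minimum distance bring unitary codes within a factor $e^{o(n^2)}$ of the Hamming bound. The loss is always $e^{\Theta(n^2)}$. For small balls it comes from the off-diagonal directions, and it persists even when the diagonal section of the ball tiles space. In the spectral norm, the scaling law also vanishes at the diameter.

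We have not optimized $c$, and the exact packing exponent of the spectral ball remains open. So does the order of $\widetilde R_\infty(2-\varepsilon)$, which (15) and Theorem 2 place between constant multiples of $\varepsilon$ and $\sqrt\varepsilon$.

## Appendix A: Proof of (5)

Estimates of this order are known [6]. We include a proof with explicit constants.

Let $U\in B(\rho)$ have eigenvalues $z_j=e^{i\theta_j}$. By (2), $\sum_j|z_j-1|\le n\rho$, and so

$$
\sum_j|\theta_j|\le\pi n\rho/2 .
\tag{22}
$$

The set (22) has Lebesgue measure $(\pi n\rho)^n/n!\le(\pi e\rho)^n$. The mean of $|z_j-z_l|$ over $j\ne l$ is at most $2\rho$, so $|\Delta(z)|^2\le(2\rho)^{n(n-1)}$. Inserting these estimates into (4) gives the upper bound.

For the lower bound, restrict $\theta_j$ to the interval $-\rho+\frac\rho n(2j-2,\,2j-1)$. Then $U\in B(\rho)$, and $|z_j-z_l|\ge2\rho|j-l|/(\pi n)$. Since

$$
\prod_{l\ne j}|j-l|\ge\frac{(n-1)!}{2^{n-1}}\ge\Big(\frac n{2e}\Big)^{n-1},
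$$

we have $|\Delta(z)|^2\ge(\rho/9)^{n(n-1)}$. Counting the $n!$ orderings gives

$$
\mu(B(\rho))\ge(\rho/9)^{n(n-1)}\Big(\frac\rho{2\pi n}\Big)^n\ge(\rho/18)^{n^2}.
$$

## Appendix B: Proof of Lemma 1

As in Saint Raymond's work on Schatten balls [20], we compare volumes with a maximal Vandermonde determinant. Let $\Omega=\{x\in\mathbb R^n:\|x\|\le1\}$, and let $x$ maximize $|\Delta|$ on $\Omega$, with maximum $\Delta_*$. We first show that $|x_j|\le8$ for all $j$.

Put $M_q=\frac1n\sum_j|x_j|^q$, so that $M_0=1$ and $0<M_1\le1$. For an integer $q\ge1$, let $\phi(a)=a|a|^{q-1}$ and

$$
x_j(s)=x_j+s\Big(\frac{M_q}{M_1}x_j-\phi(x_j)\Big).
$$

For small $s>0$, this preserves the signs, the order of the moduli and their sum. It decreases the moduli above a threshold and increases those below it. Thus $|x(s)|$ is majorized by $|x|$, and $x(s)\in\Omega$. Differentiating $\ln\Delta(x(s))^2$ at $s=0$ gives

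$$
n(n-1)\frac{M_q}{M_1}\le\sum_{j\ne l}\frac{\phi(x_j)-\phi(x_l)}{x_j-x_l}
\le n^2\sum_{a+b=q-1}M_aM_b .
$$

The second inequality holds because each quotient is at most $\sum_{a+b=q-1}|x_j|^a|x_l|^b$.

Hence $M_q\le2\sum_{a+b=q-1}M_aM_b$. By induction, $M_q$ is at most $2^q$ times the $q$-th Catalan number, so $M_q\le8^q$. Letting $q\to\infty$ proves the claim.

Order $x$ decreasingly. Consider the points $(1-\frac1n)x+\frac1ny$ with $y\in[-1,1]^n$ decreasing, together with their permutations. They lie in $\Omega\cap[-8,8]^n$, fill a set of measure $(2/n)^n$, and satisfy $\Delta^2\ge(1-\frac1n)^{n(n-1)}\Delta_*^2\ge e^{-n}\Delta_*^2$. Therefore

$$
w_n\Delta_*^2\le(en/2)^n\operatorname{vol}K_0 .
\tag{23}
$$

By (2), $\Omega$ has measure at most $(2n)^n/n!\le(2e)^n$. This proves the first part of (7).

For $U\in B(\rho)$, put $y_j=\theta_j/(1+|\theta_j|)$. On $[0,\pi]$ we have $\theta/(1+\theta)\le\theta-\theta^3/24\le2\sin(\theta/2)$, so $y\in\rho\Omega$. Also,

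$$
|e^{i\theta_j}-e^{i\theta_l}|\le|\theta_j-\theta_l|\le|y_j-y_l|(1+|\theta_j|)(1+|\theta_l|).
$$

By (22), the numerator of (4) is thus at most $\rho^{n(n-1)}\Delta_*^2e^{\pi\rho n^2}$. Integrating over the set (22), and using (23) and $\pi e^2/2<12$, proves the second part of (7).

## Appendix C: Proof of Lemma 2

We use Barthe's reverse Brascamp–Lieb inequality [21] in its geometric form. Let $F_i\subset\mathbb R^d$ be finitely many subspaces with orthogonal projections $\Pi_i$, and let $c_i>0$ satisfy $\sum_ic_i\Pi_i=\mathrm{Id}$. Suppose that nonnegative integrable functions $g$ on $\mathbb R^d$ and $g_i$ on $F_i$ satisfy $g(\sum_ic_iy_i)\ge\prod_ig_i(y_i)^{c_i}$ for all $y_i\in F_i$. Then

$$
\int_{\mathbb R^d}g\ge\prod_i\Big(\int_{F_i}g_i\Big)^{c_i}.
\tag{24}
$$

Its use for bounding sections of a convex body follows [22].

The projection of $H$ onto $E_Q^\perp$ is the average of $H$ and its conjugate by $2Q-I$. Hence the projection of $K_0$ equals $K_0\cap E_Q^\perp$.

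Let $\mathcal H^0$ be the space of traceless Hermitian matrices, of dimension $d=n^2-1$. Put $L=K_0\cap\mathcal H^0$ and $F_0=E_Q^\perp\cap\mathcal H^0$. The latter has dimension $f=d-m\geq1$.

The body $K_0$ contains $\pm I$ and lies within distance $\sqrt n$ of $\mathcal H^0$. Comparing it with the double cone over $L$, and using that central sections of a symmetric convex body are largest among parallel sections, we get

$$
\frac{2\sqrt n}{n^2}\operatorname{vol}L\le\operatorname{vol}K_0\le2\sqrt n\operatorname{vol}L,\qquad
\operatorname{vol}(K_0\cap E_Q^\perp)\le2\sqrt n\operatorname{vol}(L\cap F_0).
\tag{25}
$$

For large $n$, a standard Gaussian element of $\mathcal H$ lies in $3\sqrt n\,K_\infty$ with probability at least $1/2$. Its density is at most $(2\pi)^{-n^2/2}$. Since $K_\infty\subset K_0$, it follows that $\operatorname{vol}K_0\ge(2\sqrt n)^{-n^2}$. By (25), $\operatorname{vol}L\ge(3\sqrt n)^{-d}$.

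Conjugation acts irreducibly on $\mathcal H^0$, so the average of the projections onto the conjugates of $F_0$ is $(f/d)\,\mathrm{Id}$. By Carathéodory's theorem, finitely many conjugates $F_i$ satisfy $\sum_ic_i\Pi_i=\mathrm{Id}$ with $c_i>0$ and $\sum_ic_i=d/f$.

Let $\|\cdot\|_L$ be the norm with unit ball $L$. Applying (24) to $g=e^{-\|\cdot\|_L}$ and its restrictions gives

$$
d!\operatorname{vol}L\ge\big(f!\operatorname{vol}(L\cap F_0)\big)^{d/f}.
$$

Since $(d!)^{f/d}/f!=(d!/f!)(d!)^{-m/d}\le e^m$, we obtain

$$
\operatorname{vol}(L\cap F_0)\le e^m(\operatorname{vol}L)^{1-m/d}\le(3e\sqrt n)^m\operatorname{vol}L .
$$

Finally, (25) and $m\ge n$ give, for large $n$,

$$
\operatorname{vol}(K_0\cap E_Q^\perp)\le n^2(3e\sqrt n)^m\operatorname{vol}K_0\le(9\sqrt n)^m\operatorname{vol}K_0 .
$$

## References

[1] L. Wei, R.-A. Pitaval, J. Corander, and O. Tirkkonen, "From random matrix theory to coding theory: Volume of a metric ball in unitary group," arXiv:1506.07259, 2015.

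[2] O. Henkel, "Sphere-packing bounds in the Grassmann and Stiefel manifolds," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] G. Han and J. Rosenthal, "Unitary space-time constellation analysis: An upper bound for the diversity," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] R.-A. Pitaval, L. Wei, O. Tirkkonen, and C. Hollanti, "Density of spherically-embedded Stiefel and Grassmann codes," arXiv:1607.03132, 2016.

[5] J. Creignou and H. Diet, "Linear programming bounds for unitary codes," *Adv. Math. Commun.*, vol. 4, 2010.

[6] S. J. Szarek, "Metric entropy of homogeneous spaces and Finsler geometry of classical Lie groups," arXiv:math/9701204, 1997.

[7] H. F. Blichfeldt, "The minimum value of quadratic forms, and the closest packing of spheres," *Math. Ann.*, vol. 101, 1929.

[8] G. A. Kabatiansky and V. I. Levenshtein, "Bounds for packings on the sphere and in space," *Probl. Inf. Transm.*, vol. 14, 1978.

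[9] N. Zubrilina, "Beyond Cohn–Elkies," arXiv:2612.31342, 2026.

[10] J. G. van der Corput and G. Schaake, "Anwendung einer Blichfeldtschen Beweismethode in der Geometrie der Zahlen," *Acta Arith.*, vol. 2, 1936.

[11] G. Fejes Tóth, F. Fodor, and V. Vígh, "The packing density of the $n$-dimensional cross-polytope," arXiv:1503.04571, 2015.

[12] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[13] M. L. Mehta, *Random Matrices*, 3rd ed. Elsevier, 2004.

[14] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

[15] H. Widom, "The strong Szegő limit theorem for circular arcs," *Indiana Univ. Math. J.*, vol. 21, 1971.

[16] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[17] M. Navon and A. Samorodnitsky, "Linear programming bounds for codes via a covering argument," *Discrete Comput. Geom.*, vol. 41, 2009.

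[18] J. P. Keating and N. C. Snaith, "Random matrix theory and $\zeta(1/2+it)$," *Comm. Math. Phys.*, vol. 214, 2000.

[19] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.

[20] J. Saint Raymond, "Le volume des idéaux d'opérateurs classiques," *Studia Math.*, vol. 80, 1984.

[21] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[22] D.-M. Liakopoulos, "Reverse Brascamp–Lieb inequality and the dual Bollobás–Thomason inequality," *Arch. Math.*, vol. 112, 2019.
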